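# Small gaps in the one-dimensional Kohonen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close two consecutive weights of the one-dimensional Kohonen algorithm come to each other after self-organization, when the step is constant and the stimuli density is bounded above and away from 0. For two families of neighborhood functions, we find the logarithmic asymptotics, as $L\to\infty$, of the stationary probability that a given gap is smaller than $e^{-L}$. If the neighborhood function is strictly decreasing on its support, the rate is an explicit multiple of $L^2$. With $2r$ neighbors ($r\ge1$) and $n\ge 2r+1$ units, the rate is linear in $L$, so that the gap obeys a power law, except for the $(r+1)$-th gap from each end of the chain. There the rate is an explicit multiple of $L\log\log L$, $L\log L$ or $L^{3/2}$, according to $r$ and $n$. The proofs use a quantitative parting lemma, a Doeblin–Fortet inequality and explicit control strategies.

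## 1 Introduction

The self-organizing map (S.O.M.) of T. Kohonen [12] is best understood in dimension one. Its ordering and convergence properties were established by M. Cottrell and J.C. Fort [4] for uniform stimuli, and extended in [2] and [8]. With a constant step $\varepsilon$, the organized algorithm is a Markov chain on the simplex of increasing weight vectors. C. Bouton and G. Pagès [3] proved its Doeblin recurrence with 0 or 2 neighbors, and studied the support and absolute continuity of its invariant distribution (see also [9], [13] and the survey [5]). For general neighborhood functions, M. Benaïm, J.C. Fort and G. Pagès [1] extended the chain to the boundary of the simplex, where some weights coincide. Their *parting lemma* shows that such weights separate, so that no invariant distribution charges the boundary.

We ask how strong this repulsion is: *how much mass does an invariant distribution put within distance $\delta$ of each facet of the simplex?* We know of no earlier determination of these rates.

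The answer depends on the neighborhood function and, more unexpectedly, on the position of the gap in the chain. Take the classical algorithm with 2 neighbors and 100 units. Of the 99 gaps between consecutive weights, 97 are smaller than $\delta$ with a probability that is a power of $\delta$. For the second gap from each end, this probability is smaller than every power of $\delta$.

The reason is that a gap can only close while the units able to reopen it do not win. An interior unit can be kept from winning at a bounded cost per step, but an end unit cannot. The exceptional gaps are those reopened by an end unit.

Some of the mechanisms are classical. The rate $L^2$ is that of small deviations of geometrically weighted sums of positive variables (see [7]). Reading a tail exponent from a spectral radius is familiar from random difference equations [11], and we obtain the eigenfunction by the method of Doeblin and Fortet [6]. The propagation of wins in Proposition 1(b) follows the irreducibility argument of [1, Proposition 2].

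Section 2 gives the definitions and the main result. Section 3 makes the parting lemma quantitative. Section 4 treats the rates $L^2$, section 5 the power laws, and sections 6 and 7 the exceptional gaps. Section 8 deduces the closest approach of two weights along a trajectory.

## 2 Definition and results

### 2.1 Definition of the algorithm

There are $n\ge2$ units. The neighborhood function $\sigma:\mathbb Z\to[0,1]$ is even and nonincreasing on $\mathbb N$, with $\sigma(0)=1$. The step $\varepsilon\in(0,1)$ is fixed. The stimuli $(\omega^t)_{t\ge1}$ are i.i.d. on $[0,1]$, and we assume throughout that their density $f$ satisfies
$$0<f_-\le f\le f_+<\infty .$$

The state space is the closure $\overline F_n^+$ of $F_n^+:=\{0<x_1<\dots<x_n<1\}$. Set $\tilde x_1=0$, $\tilde x_{n+1}=1$ and $\tilde x_k=(x_{k-1}+x_k)/2$ for $2\le k\le n$. The *cell* of unit $k$ is $(\tilde x_k,\tilde x_{k+1})$. If $\omega^{t+1}$ falls in the cell of $k$ in the state $X^t$, then $k$ *wins* and
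$$X^{t+1}_j=X^t_j+\varepsilon\sigma(j-k)(\omega^{t+1}-X^t_j),\qquad 1\le j\le n .$$
Up to null events, this is the extended algorithm of [1, formula (9)].

With $x_0=0$ and $x_{n+1}=1$, the *gaps* are $g_i(x):=x_{i+1}-x_i$, $0\le i\le n$. We call $g_0$ and $g_n$ the outer gaps. When $k$ wins, $x_{k-1}\le\omega\le x_{k+1}$, and an inner gap becomes
$$g_i'=\Big(1-\varepsilon\,\frac{\sigma(d)+\sigma(d+1)}2\Big)g_i+\varepsilon\big(\sigma(d)-\sigma(d+1)\big)\,|\omega-\tilde x_{i+1}|,\tag{1}$$
where $d$ is the distance from $k$ to $\{i,i+1\}$.

We consider the two usual families of neighborhood functions:

- $(S)$: $\sigma(d+1)<\sigma(d)$ whenever $\sigma(d)>0$ and $0\le d\le n-2$.
- $(N_r)$: $\sigma=\mathbf 1_{\{|k|\le r\}}$, with $r\ge1$ and $n\ge2r+1$.

The family $(S)$ contains the Gaussian, truncated Gaussian and triangular functions, as well as the 0-neighbor algorithm. In $(N_r)$, the condition $n\ge2r+1$ is assumption $(H_\sigma)$ of [1]. Without it, some gap can never increase.

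### 2.2 Previous results and notations

The chain leaves $\overline F_n^+$ stable and is Feller [1, Proposition 4], so it has invariant distributions. We denote any of them by $\nu$. The qualitative statement that we refine is $\nu(F_n^+)=1$ [1, Lemma 8 and Theorem 8(a)].

We set
$$\lambda:=1-\varepsilon,\qquad \alpha:=-\log\lambda .$$
The positive constants $c,C$ may depend on the model and on auxiliary parameters fixed in the proofs, but not on time or on the starting point.

Under $(N_r)$, a unit is *moved* when it lies within distance $r$ of the winner. A step acts on an inner gap $g_i$ in one of three ways.

- If $i+1-r\le k\le i+r$, the gap is multiplied by $\lambda$. We call this a *squeeze*.
- If $k=i-r$, the gap increases by $\varepsilon(x_i-\omega)$. If $k=i+r+1$, it increases by $\varepsilon(\omega-x_{i+1})$. We call this a *parting*.
- Otherwise the gap is unchanged, and the step is *idle*.

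Every inner gap has at least one parting unit. The gap is *exceptional* if unit $1$ or unit $n$ parts it, that is, if $i\in\{r+1,n-r-1\}$. The other inner gaps are *ordinary*. The two exceptional gaps coincide when $n=2r+2$.

### 2.3 The main result

**Theorem 1.** *Assume $0<f_-\le f\le f_+<\infty$, and either $(S)$ or $(N_r)$. For every invariant distribution $\nu$ on $\overline F_n^+$ and every $0\le i\le n$,*
$$-\log\nu(g_i\le e^{-L})\sim\Psi_i(L)\qquad\text{as }L\to\infty,$$
*where $\Psi_i$ is as follows.*

*(a) For an outer gap, $\Psi_i(L)=L^2/(2\alpha)$.*

*(b) Under $(S)$, for an inner gap, $\Psi_i(L)=L^2/(2\alpha_\sigma)$, where $\alpha_\sigma:=-\log\big(1-\varepsilon\frac{1+\sigma(1)}2\big)$.*

*(c) Under $(N_r)$, for an ordinary gap, $\Psi_i(L)=\kappa_iL$. Moreover $c_1/\alpha\le\kappa_i\le c_2/\alpha$, where $c_1,c_2>0$ do not depend on $\varepsilon$.*

*(d) Under $(N_r)$, for an exceptional gap, $\Psi_i(L)$ is given by the following table, where $\beta:=-\log\max(\frac12,1-\frac{3\varepsilon}4)$.*

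| | $n\ne2r+2$ | $n=2r+2$ |
|---|---|---|
| $r=1$ | $\dfrac{L\log L}{\alpha}$ | $\dfrac{2\sqrt{2\beta}}{3\alpha}\,L^{3/2}$ |
| $r\ge2$ | $\dfrac{L\log\log L}{\alpha}$ | $\dfrac{L\log L}{\alpha}$ |

**Corollary 1.** *Under the same assumptions, let $X^0$ have distribution $\nu$ and set $\delta_N:=\min_{t\le N}g_i(X^t)$. Then $\Psi_i(\log(1/\delta_N))\sim\log N$ a.s.*

**Remark.** Under $(N_r)$ with $n\ge4$, there is an ordinary gap. Hence $\nu$ has no density of class $C^\infty$ on $\mathbb R^n$, since such a density would vanish to infinite order on the boundary. For $\varepsilon$ close to 1 we have $\kappa_i<1$, so $\nu$ does not even have a bounded density.

In each case the proof has two steps.

1. We prove the upper bound $\nu(g_i\le e^{-L})\le e^{-(1-o(1))\Psi_i(L)}$.
2. We find a set $G$ with $\nu(G)>0$ such that
$$\inf_{x\in G}\mathbb P_x\Big(\min_{t\le L^2}g_i(X^t)\le e^{-L}\Big)\ge e^{-(1+o(1))\Psi_i(L)}.\tag{2}$$

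By stationarity, the event in (2) has $\mathbb P_\nu$-probability at most $(L^2+1)\,\nu(g_i\le e^{-L})$. So (2) gives the matching lower bound.

## 3 A quantitative parting lemma

**Proposition 1.** *Assume $(N_r)$, and consider the first $t$ steps from an arbitrary $x\in\overline F_n^+$.*

*(a) For every $K>0$ there is $\gamma>0$ such that, for large $t$ and with probability at least $1-e^{-Kt}$, units $1$ and $n$ each win at least $\gamma t$ times and every unit is moved at least $\gamma t$ times.*

*(b) There are $\gamma,c>0$ such that, for large $t$ and with probability at least $1-e^{-ct}$, every unit wins at least $\gamma t$ times.*

*The constants $\gamma,c$ do not depend on $\varepsilon$. The threshold on $t$ may depend on $\varepsilon$, but not on $x$.*

Let $(\mathcal F_t)$ be the natural filtration. Let $Y^t$ be the distance from $\omega^t$ to the set of all the points $X_j^{t-1}$ and $\tilde X_j^{t-1}$. Then
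$$\mathbb P(Y^t\le y\mid\mathcal F_{t-1})\le4nf_+y.\tag{3}$$

**Lemma 1.** *For all $\gamma,K>0$ there is $\gamma'>0$, independent of $\varepsilon$, with the following property. With probability at least $1-e^{-Kt}$, every set $J\subset\{1,\dots,t\}$ with $|J|\ge\gamma t$ satisfies $\sum_{s\in J}Y^s\ge\gamma't$.*

**Proof.** For small $y$, (3) bounds by $2^t(4nf_+y)^{\gamma t/2}$ the probability that at least $\gamma t/2$ of $Y^1,\dots,Y^t$ are at most $y$. Choose $y$ so that this is at most $e^{-Kt}$, and take $\gamma'=\gamma y/2$. $\diamond$

**Proof of Proposition 1.** Call a unit *frequent* if it wins at least $\gamma t$ times. We shall decrease $\gamma$ a bounded number of times, independently of $\varepsilon$, discarding each time the exceptional event of Lemma 1 with $K+1$ in place of $K$.

(a) Some unit is frequent with $\gamma=1/n$. Suppose that $k\ge2$ is frequent. Each of its wins moves unit $k-1$ to the right by at least $\varepsilon Y^s$, for a total of at least $\varepsilon\gamma't$. This unit stays in $[0,1]$ and moves by at most $\varepsilon$ per step. It must therefore move to the left at least $\gamma't-1/\varepsilon\ge\gamma't/2$ times. At those times the winner belongs to $[k-1-r,k-1]$, so one of these units is frequent for a smaller $\gamma$.

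Iterating in both directions gives a chain of frequent units from $1$ to $n$, with spacings at most $r+1$. Every unit is within distance $r$ of this chain.

(b) Suppose that $k$ is frequent and $j:=k+r\le n-1$. Then
$$g_j(X^s)\ge\lambda g_j(X^{s-1})+\varepsilon Y^s\mathbf 1_{\{k\text{ wins at time }s\}} .$$
Summing gives $\sum_{s<t}g_j(X^s)\ge\gamma't-1/\varepsilon\ge\gamma't/2$. The cells of $j$ and $j+1$ have length at least $g_j/2$. So, for each of these two units, the conditional winning probabilities add up to at least $f_-\gamma't/4$. By Azuma's inequality, both are frequent outside an event of probability $e^{-ct}$. Symmetrically, if $k\ge r+2$, then $k-r-1$ and $k-r$ are frequent.

Unit 1 is frequent by (a). Let $k<n$ be frequent. If $k+r+1\le n$, then $k+r+1$ is frequent, and hence so is $k+1$. Otherwise $k\ge n-r\ge r+1$. Then $k-r$ is frequent, either by the rule above or because it equals 1, and again so is $k+1$. $\diamond$

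**Lemma 2.** *Under $(S)$ or $(N_r)$, the expected time until a given unit wins is bounded uniformly in $x$. Moreover $\nu(F_n^+)=1$.*

**Proof.** By the Markov property, it suffices that the unit win within a bounded time with probability at least $c$. Under $(N_r)$, this follows from Proposition 1(b).

Under $(S)$, suppose that the cell of $k$ has length at least $\ell$. With probability at least $f_-\ell/2$, the stimulus falls in its middle half. By (1), the neighboring cells then have length at least $\varepsilon(1-\sigma(1))\ell/8$. Starting from a cell of length at least $1/n$, we can thus make any given unit win within $n$ steps with probability at least $c$.

Finally, each gap is a.s. made positive by a win of a suitable unit, and positive gaps stay positive. Hence $\nu(F_n^+)=\mathbb P_\nu(X^t\in F_n^+)\to1$. $\diamond$

We fix $b>0$ such that
$$G_b:=\{x:\ g_j(x)\ge b,\ 0\le j\le n\}$$
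has positive $\nu$-measure.

Given a nonempty set $\mathcal S$ of units, let $\tau_1<\tau_2<\cdots$ be the times at which the winner belongs to $\mathcal S$. Set $\tau_0=0$ and $Z_k:=Y^{\tau_k}$.

**Lemma 3.** *(a) $\mathbb P\big(\min_{\tau_{k-1}<t\le\tau_k}Y^t\le y\mid\mathcal F_{\tau_{k-1}}\big)\le Cy$. In particular, the same bound holds for $Z_k$.*

*(b) For every deterministic set $J$ of $m\ge1$ indices and every $h>0$,*
$$\mathbb P_x\Big(\sum_{k\in J}Z_k\le h\Big)\le(Ch/m)^m .$$

*(c) Suppose that $B\in\mathcal F_{\tau_T}$ contains $\{\tau_T\le t<\tau_{T+1},\ g_i(X^t)\le\delta\}$ for every $t$. Then $\nu(g_i\le\delta)\le C\,\mathbb P_\nu(B)$.*

**Proof.** (a) By (3), the probability is at most $4nf_+y\,\sup_x\mathbb E_x\tau_1$.

(b) Item (a) gives $\mathbb E(e^{-sZ_k}\mid\mathcal F_{\tau_{k-1}})\le C/s$. So the probability is at most $e^{sh}(C/s)^m$. Take $s=m/h$.

(c) Consider the stationary chain indexed by $\mathbb Z$. The winning times of $\mathcal S$ are a.s. unbounded in both directions. Decompose according to the $T$-th last of them up to time 0, say $1-t$, and shift time by $t$. This gives
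$$\nu(g_i\le\delta)=\sum_{t\ge1}\mathbb P_\nu\big(\tau_1=1,\ \tau_T\le t<\tau_{T+1},\ g_i(X^t)\le\delta\big)\le\mathbb E_\nu\big[(\tau_{T+1}-\tau_T)\mathbf 1_B\big].$$
The strong Markov property and Lemma 2 conclude. $\diamond$

## 4 The quadratic rates

**Proof of Theorem 1(b).** Put $\lambda_\sigma:=e^{-\alpha_\sigma}$. Let $\mathcal S$ consist of the winners for which $\sigma(d)>0$ in (1). They give $g_i'\ge\lambda_\sigma g_i+cY$, and the other winners leave $g_i$ unchanged. Thus, if $\tau_T\le t<\tau_{T+1}$ and $g_i(X^t)\le\lambda_\sigma^T$, then $Z_k\le C\lambda_\sigma^k$ for all $k\le T$. Lemma 3 yields
$$\nu(g_i\le\lambda_\sigma^T)\le C^{T}\lambda_\sigma^{T(T+1)/2}.$$
With $T=\lfloor L/\alpha_\sigma\rfloor$, this is the upper bound.

Conversely, start in $G_b$ and require that $|\omega^{t+1}-\tilde X^t_{i+1}|<b\lambda_\sigma^t/2$ for $0\le t<T$. Since $g_i(X^t)\ge b\lambda_\sigma^t$, the winner is always $i$ or $i+1$. So (1) gives
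$$g_i(X^T)\le\lambda_\sigma^T(1+T/\lambda_\sigma).$$
The event has probability at least $c^T\lambda_\sigma^{T(T-1)/2}$. A suitable $T=L/\alpha_\sigma+O(\log L)$ proves (2). $\diamond$

**Proof of Theorem 1(a).** By symmetry, consider $g_0=x_1$. A winner $k$ with $\sigma(k-1)>0$ gives $g_0'\ge\lambda g_0+cY$, and the others leave $g_0$ unchanged. A stimulus in $(0,x_1)$ gives $g_0'=\lambda g_0+\varepsilon\omega$. The preceding proof applies with $\lambda$ in place of $\lambda_\sigma$. $\diamond$

## 5 The ordinary gaps

In sections 5 to 7 we assume $(N_r)$ and fix an inner gap $g_i$.

### 5.1 Tools common to all the inner gaps

From now on, $\tau_k$ is the time of the $k$-th squeeze. Set $\eta:=\exp(-T^{2/3})$ and define
$$A_T:=\{\text{no parting occurs before }\tau_T\},$$
$$B_T:=\{g_i(X^0)\text{ plus the sum of the parting increments before }\tau_T\text{ is at most }\eta\}.$$
On $A_T$ we have $g_i(X^{\tau_T})\le\lambda^T$. In the other direction, only squeezes decrease the gap, so Lemma 3(c) gives
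$$\nu(g_i\le\eta\lambda^T)\le C\,\mathbb P_\nu(B_T).\tag{4}$$

For upper bounds we use (4) with the largest $T$ such that $\eta\lambda^T\ge e^{-L}$. For (2) we produce $T=\lceil L/\alpha\rceil$ squeezes with no parting between them. In both cases $T\sim L/\alpha$.

**Lemma 4 (Gathering).** *Fix $a>0$. Suppose that the cell of $k$ contains $(p-a,p+a)$, and let $0<u\le1/2$. With probability at least $\exp(-C\log^2(1/u))$, unit $k$ wins the next $t=\lceil\log(4/u)/\alpha\rceil$ steps, and all the units within distance $r$ of $k$ end within $u/2$ of $p$.*

**Proof.** Require the $t$ stimuli to be within $h:=a\lambda^t/3$ of $p$. After $s$ wins of $k$, each weight in question is within $h$ of $p+\lambda^s(x_j-p)$. The cell of $k$ therefore still extends at least $a\lambda^s-h>h$ on each side of $p$, so $k$ wins again. The final distance to $p$ is at most $\lambda^t+h<u/2$. The probability is at least $(2f_-h)^t$. $\diamond$

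Let $|\cdot|$ be the sup norm. Set $D_t:=\lambda^{m}$, where $m$ is the smallest number of times that any unit has been moved up to time $t$.

**Lemma 5 (Coupling).** *Run chains $X,X'$ from $x,x'$ with the same stimuli. Outside an event of probability $C|x-x'|$, they always have the same winner, and $|X^t-X'^t|\le D_t|x-x'|$ for all $t$. Moreover, the invariant distribution is unique.*

**Proof.** The inequality holds as long as the winners agree. A first disagreement at time $t+1$ forces $Y^{t+1}\le D_t|x-x'|$. By (3), the probability of a disagreement is at most $4nf_+|x-x'|\sum_t\mathbb E_xD_t$. This series is bounded uniformly in $x$ by Proposition 1(a).

Uniqueness is of a known type (see [3], [13]), and we check it by asymptotic coupling [10]. Let $h\in(0,1)$, and suppose that exactly $k<n$ weights are smaller than $h$. Apply Lemma 4, with a small $u$, at a point $p<h$ just to the right of $x_k$ (recall that $x_0=0$). With positive probability, at least $k+1$ weights become smaller than $h$.

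Hence every invariant distribution charges every neighborhood of $(0,\dots,0)$. Two ergodic distributions therefore have generic starting points arbitrarily close to each other. The coupled trajectories from these points are asymptotic with positive probability, so the two distributions coincide. $\diamond$

### 5.2 The exponent

Let $\Sigma$ be the support of $\nu$. By the Feller property, a chain started in $\Sigma$ stays there. On the continuous functions on $\Sigma$, define
$$Q\varphi(x):=\mathbb E_x[\varphi(X^{\tau_1})\mathbf 1_{A_1}].$$
The numbers $a_T:=\|Q^T1\|_\infty=\sup_{x\in\Sigma}\mathbb P_x(A_T)$ are submultiplicative. Set $\theta:=\lim a_T^{1/T}$.

**Proposition 2.** *Assume that the gap is ordinary.*

*(a) $e^{-c_2}\le\theta\le e^{-c_1}$, with $c_1,c_2>0$ independent of $\varepsilon$.*

*(b) There is a continuous function $\psi\ge0$ on $\Sigma$ such that $\max\psi=1$ and $Q\psi=\theta\psi$.*

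**Proof.** (a) On $A_T$, a parting unit does not win during the first $T$ steps. So Proposition 1(b) gives the upper bound.

There are at most two parting units. They differ from $1$ and $n$, and they are not adjacent. The cell of such a unit $k$ has length $(g_{k-1}+g_k)/2$, so their cells have total length at most $1/2$. The probability of no parting in $t$ steps is thus at least $(f_-/2)^t$.

Apply Proposition 1(a) with $e^{-K}=f_-/4$. For large $t$, with probability at least $\frac12(f_-/2)^t$, there is no parting and unit $i$ is moved at least $\gamma t$ times. All these moves are squeezes. Hence $\theta\ge(f_-/2)^{1/\gamma}$.

(b) Since $\tau_T\ge T$, Lemma 5 gives
$$\operatorname{Lip}(Q^T\varphi)\le\sup_{x\in\Sigma}\mathbb E_x[D_T\mathbf 1_{A_T}]\,\operatorname{Lip}(\varphi)+C\|\varphi\|_\infty .$$
Choose $K$ with $e^{-K}<\theta$. By Proposition 1(a), the supremum is at most $\lambda^{\gamma T}a_T+e^{-KT}=o(\theta^T)$. So, for some $T_0$,
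$$\operatorname{Lip}(Q^{T_0}\varphi)\le\tfrac12\theta^{T_0}\operatorname{Lip}(\varphi)+C\|\varphi\|_\infty.\tag{5}$$

For $s\in(\theta,1]$, let $\psi_s:=\sum_{T\ge0}s^{-T}Q^T1\ge1$. Then
$$Q\psi_s=s(\psi_s-1)\le s\big(1-1/\|\psi_s\|_\infty\big)\psi_s .$$
It follows that $\theta\le s(1-1/\|\psi_s\|_\infty)$, so $\|\psi_s\|_\infty\to\infty$ as $s\downarrow\theta$.

The partial sums $\psi^{(m)}$ over $T<mT_0$ satisfy $\psi^{(m+1)}=\psi^{(1)}+s^{-T_0}Q^{T_0}\psi^{(m)}$. By (5),
$$\operatorname{Lip}(\psi^{(m+1)})\le\tfrac12\operatorname{Lip}(\psi^{(m)})+C\|\psi_s\|_\infty ,$$
with $C$ independent of $s$. The functions $\psi_s/\|\psi_s\|_\infty$ are therefore uniformly Lipschitz. Any uniform limit point as $s\downarrow\theta$ is a suitable $\psi$. $\diamond$

**Proof of Theorem 1(c).** We show that $\kappa_i=\log(1/\theta)/\alpha$.

On $B_T$, each parting before $\tau_T$ has $Y\le\eta/\varepsilon$. Fix $T_1$ and group the squeezes in blocks of $T_1$. In each block, either there is no parting or some step has $Y\le\eta/\varepsilon$. Lemma 3(a) and the strong Markov property give
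$$\mathbb P_\nu(B_T)\le(a_{T_1}+CT_1\eta)^{\lfloor T/T_1\rfloor}.$$
Letting $T\to\infty$ and then $T_1\to\infty$, we get $\limsup\mathbb P_\nu(B_T)^{1/T}\le\theta$. With (4), this is the upper bound.

The set $G:=\{\psi>1/2\}$ is nonempty and open in $\Sigma$, so $\nu(G)>0$. For $x\in G$,
$$\mathbb P_x(A_T)\ge Q^T\psi(x)\ge\theta^T/2 .$$
Every win of unit $i$ is a squeeze, so Proposition 1(b) gives $\mathbb P_x(\tau_T>L^2)\le e^{-cL^2}$ for large $L$. This proves (2). $\diamond$

## 6 The exceptional gaps

By reflection we may take $i=r+1$. The squeezes are then the wins of $2,\dots,2r+1$. The parting units are $1$ and, if it exists, $2r+2$. The case $(r,n)=(1,4)$ is left to section 7.

Set
$$R(T):=\begin{cases}T\log\log T&\text{if } r\ge2\text{ and }n\ne2r+2,\\ T\log T&\text{otherwise.}\end{cases}$$
By section 5.1, the next proposition proves the three other entries of Theorem 1(d).

**Proposition 3.** *Let $i=r+1$ and $(r,n)\ne(1,4)$.*

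*(a) $\sup_x\mathbb P_x(B_T)\le e^{-(1-o(1))R(T)}$.*

*(b) Uniformly over $x\in G_b$, with probability at least $e^{-(1+o(1))R(T)}$, the first $O(T)$ steps contain $T$ squeezes with no parting between them.*

### 6.1 Upper bounds

**Proof of Proposition 3(a).** We work on $B_T$, up to time $\tau_T$. A win of unit 1 moves each weight to the left by at most the parting increment $\varepsilon(x_i-\omega)$. In total, these wins move each weight to the left by at most $\eta\le1$. If $n=2r+2$, the symmetric statement holds for unit $n$.

*Case 1 ($n=2r+2$).* Each squeeze moves unit $1$ or unit $n$ inwards, and decreases $x_n-x_1$ by at least $\varepsilon Z_k$. The partings increase $x_n-x_1$ by at most $\eta$ in total. Hence $\sum_{k\le T}Z_k\le2/\varepsilon$, and Lemma 3(b) gives the bound $(C/T)^T$.

*Case 2 ($r=1$).* A win of 2 increases $x_1+x_2$ by $2\varepsilon(\omega-\tilde x_2)$, and a win of 3 increases it by $\varepsilon(\omega-x_2)$. Both amounts are at least $\varepsilon Y$. The winners $k\ge4$ do not change $x_1+x_2$. Hence $\sum_{k\le T}Z_k\le4/\varepsilon$, and the bound is again $(C/T)^T$.

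*Case 3 ($r\ge2$, $n\ne2r+2$).* Let $J\subset\{1,\dots,T\}$ index the squeezes whose winner is at most $r+1$, and put $m=|J|$.

A squeeze in $J$ moves $x_1$ to the right by at least $\varepsilon Z_k$, and only unit 1 can move $x_1$ to the left. A squeeze outside $J$ moves $x_{r+1}$ to the right by at least $\varepsilon Z_k$, and only the winners $k\le r+1$ can move $x_{r+1}$ to the left. Therefore
$$\sum_{k\in J}Z_k\le\frac2\varepsilon,\qquad\sum_{k\le T,\ k\notin J}Z_k\le\frac2\varepsilon+m .$$

Fix $J$ and put $m_0:=T\log\log T/\log T$. If $m\ge m_0$, Lemma 3(b) bounds the probability of the first inequality by $(C/m_0)^{m_0}$. If $m<m_0$, it bounds that of the second by $(Cm_0/T)^{T-m_0}$. Both bounds equal $e^{-(1-o(1))T\log\log T}$, and there are only $2^T$ sets $J$. $\diamond$

### 6.2 Lower bounds

Our strategies consist of a bounded number of stages, each prescribed in terms of the past. Suppose that each stage succeeds with conditional probability at least $p_j$, and that $\prod_jp_j\ge p$ along every successful history. By backward induction, the whole strategy then succeeds with probability at least $p$.

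The next lemma produces squeezes while letting the pair advance only slightly. Set $q:=\min(n,2r+3)$.

**Lemma 6 (Crawling).** *Let $n\ne2r+2$ and fix $s\ge1$. Suppose that $W:=[x_{r+2},x_{r+2}+u]$ is contained in $[0,1]$ and contains $x_q$. With probability at least $(c_su)^{n+s}$, the algorithm performs a round of at most $n+s$ steps such that:*

- *all the stimuli lie in $W$;*
- *there are $s$ squeezes and no parting;*
- *if $r\ge2$, units 1 and 2 are not moved.*

After such a round, $x_{r+2}$ and $x_q$ are still in $W$. So $x_{r+2}$ has advanced by at most $u$, and $x_q-x_{r+2}\le u$ still holds. No weight of index at most $r+2$ ends to the left of its initial position.

**Proof.** Say that $j\ge r+2$ is $\ell$-*open* if $[x_j,x_j+\ell]\subset W\cap[x_j,x_{j+1}]$. Initially some $j$ is $(u/n)$-open. We first lower this index by idle steps.

- If $j\ge2r+3$, take the stimulus in $(x_j+\ell/4,x_j+\ell/2)$. Unit $j$ wins. Unit $j-r$ moves to the right by at least $\varepsilon\ell/4$, while unit $j-r-1$ stays in place. So $j-r-1$ is $(\varepsilon\ell/4)$-open.
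- If $j=2r+2$, then $n\ge2r+3$ and $x_{j+1}=x_q\in W$. Take the stimulus in $(x_{j+1}-\ell/4,x_{j+1})$. Unit $2r+3$ wins, and $r+2$ becomes $(\varepsilon\ell/4)$-open.

After at most $n$ such steps, some $j\in[r+2,2r+1]$ is $\ell$-open with $\ell=(\varepsilon/4)^nu/n$.

Put $h:=\lambda^s\ell/(2s)$. We choose the next $s$ stimuli in terms of the current weights. If $j=r+2$ and $r\ge2$, take them in $(x_{j+1}-h,x_{j+1})$. Otherwise take them in $(x_j,x_j+h)$. When $j<n$, the gap $g_j$ stays at least $\lambda^s\ell\ge2h$. So the winner is always $r+3$ in the first case and always $j$ in the second.

These $s$ steps are squeezes, and their stimuli lie in $W$. If $r\ge2$, every winner used is at least $r+3$, so units 1 and 2 are not moved. Every step has conditional probability at least $c_su$. $\diamond$

**Proof of Proposition 3(b).** Let $x\in G_b$, and let $T$ be large.

*Case 1 ($n=2r+2$, $r\ge2$).* Put $v:=b/T$. At each step, take the stimulus in $(x_2,x_2+v)$ if $g_2\ge g_{r+2}$, and in $(x_{r+3}-v,x_{r+3})$ otherwise.

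As long as $g_2+g_{r+2}\ge b$, the winner is respectively $2$ or $r+3$, so the step is a squeeze. Neither of these two units moves the other, so $x_{r+3}-x_2$ decreases by at most $v$ per step. Both contract $x_{r+2}-x_3$. Hence $g_2+g_{r+2}\ge2b-Tv=b$ throughout $T$ steps. The probability is at least $(f_-b/T)^T$.

*Case 2 ($r=1$, $n\ne4$).* Put $u:=b/(2T)$. If $n\ge5$, first apply Lemma 4 with $k=4$ and $p=x_4$, so that $x_5-x_3\le u$. If $n=3$, no preparation is needed.

Then perform $\lceil T/s\rceil$ rounds of Lemma 6. The total advance of $x_3$ in these rounds is at most $b/2$, so all the windows lie in $[0,1]$. Minus the logarithm of the probability is at most
$$(1+n/s)\,T\log T+O(T),$$
and $s$ is arbitrary.

*Case 3 ($r\ge2$, $n\ne2r+2$).* We crawl with much larger windows, and occasionally use unit 2 to pull the pair back. Put $u:=1/\log T$ and $v:=b/T$. Let $p$ be the initial value of $x_{r+3}$. Then $p\le1-b$, and initially $x_2\le p-3b$. Fix $t_1$ with $\lambda^{t_1}\le b/2$.

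We repeat the following cycle until the $T$-th squeeze. At the start of each cycle, the cell of $r+3$ contains $(p-b/4,p+b/4)$; this is true initially.

1. Apply Lemma 4 with $k=r+3$. These steps are squeezes, and they bring $x_3,\dots,x_q$ within $u/2$ of $p$.
2. Perform rounds of Lemma 6 until $x_{r+2}\ge p+b/4$. This takes at least $b/(4u)-1$ rounds. At the end, $x_{r+3}\in[p+b/4,p+b/2]$ and $x_3\ge p-u/2$.
3. Take $t_1$ successive stimuli in $(x_2,x_2+v)$.

The weight $x_2$ moves only in phase 3, by at most $v$ per step, so $x_2\le p-2b$ throughout. Thus $g_2\ge b$ at the start of phase 3, and $g_2\ge b\lambda^{t_1}\ge2v$ during it. Unit 2 therefore wins these steps, and they are squeezes.

After phase 3 we have $x_{r+2}\le x_2+b/2\le p-3b/2$, while $x_{r+3}$ has not moved. So the cell of $r+3$ again contains $(p-b/4,p+b/4)$, and the cycle can restart. No parting has occurred.

There are at most $T/s+1$ rounds, hence $O(T/\log T)$ cycles. In each cycle, phases 1 and 3 succeed with probability at least $e^{-C\log T}$. Minus the logarithm of the total probability is therefore at most
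$$(1+n/s)\,T\log\log T+O(T),$$
and $s$ is arbitrary. $\diamond$

## 7 Four units with two neighbors

It remains to treat $r=1$, $n=4$ and $i=2$. Set $\rho:=e^{-\beta}=\max(\frac12,\frac{1+3\lambda}4)$.

**Proposition 4.** *In this case, both assertions of Proposition 3 hold with $R(T)=\frac23\sqrt{2\alpha\beta}\;T^{3/2}$.*

A win of unit 2 multiplies $g_1$ by $\lambda$ and adds $\varepsilon(x_3-\omega)\le\varepsilon(g_1/2+g_2)$ to $g_3$. A win of unit 3 acts symmetrically. Wins of units 1 and 4 increase neither $g_1$ nor $g_3$.

This leads to a deterministic comparison sequence. Given a word $w\in\{2,3\}^T$, start from $(y_1,y_3)=(1,1)$ and apply
$$(y_1,y_3)\mapsto\begin{cases}(\lambda y_1,\ y_3+\varepsilon y_1/2)&\text{for the letter }2,\\(y_1+\varepsilon y_3/2,\ \lambda y_3)&\text{for the letter }3.\end{cases}\tag{6}$$
Call *active* the coordinate that is multiplied by $\lambda$. Let $h_k(w)$ be its value just before the $k$-th letter.

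**Lemma 7.** *Let $0<\beta'<\beta$. For every word and every $k$, the $k$-th largest of the numbers $h_1(w),\dots,h_T(w)$ is at most $C\exp(-\sqrt{2\alpha\beta'k})$.*

**Proof.** Split $w$ into maximal runs of equal letters, of lengths $\ell_j$, and put $z_j:=\lambda^{\ell_j}\le\lambda$. Let $V_j$ be the column vector of the two coordinates at the start of run $j$, with the active one first. Then
$$V_{j+1}=M(z_j)V_j,\qquad M(z):=\begin{pmatrix}(1-z)/2&1\\z&0\end{pmatrix}.$$

Consider the row vectors $P:=(1,1)$ and $P':=\rho^{-1}(\frac12,1)$. We have
$$PM(z)=\Big(\frac{1+z}2,1\Big),\qquad P'M(z)=\rho^{-1}\Big(\frac{1+3z}4,\frac12\Big).$$
For $z\le\lambda$, the definition of $\rho$ shows that each of these two vectors is componentwise at most $P$, and also at most $(1+3z)\rho P'$. Moreover, for $z,z'\le\lambda$,
$$PM(z')M(z)\le\frac{1+\lambda}2\,P.\tag{7}$$

Call run $j$ *long* if $(1+3z_j)\rho\le e^{-\beta'}$, and *short* otherwise. Short runs have bounded length. Put $P_j=P'$ for a long run and $P_j=P$ for a short one. The inequalities above show that $P_{j+1}V_{j+1}\le P_jV_j$, with an extra factor $e^{-\beta'}$ when run $j$ is long. Since $P_1V_1\le3$, a run preceded by $m$ long runs starts with an active coordinate at most $6e^{-\beta'm}$.

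Let $y\ge0$, and count the indices $k$ with $h_k(w)\ge e^{-y}$. By (7), only $O(y+1)$ runs contain such indices, so the short runs contribute $O(y+1)$. The long runs contribute at most
$$\sum_{0\le m\le(y+\log6)/\beta'}\Big(1+\frac{y+\log6-\beta'm}\alpha\Big)=\frac{y^2}{2\alpha\beta'}+O(y+1).$$
The total is at most $(y+C)^2/(2\alpha\beta')$. Since $h_k\le2$ for all $k$, the lemma follows. $\diamond$

**Proof of Proposition 4.** (a) Work on $B_T$, and let $w$ be the word of the squeezing winners. Up to time $\tau_T$ we have $g_2\le\eta$. The maps (6) have nonnegative coefficients and do not increase the sum of the coordinates. So $g_1$ and $g_3$ exceed the comparison sequence by at most $T\eta$.

Now $Z_k$ is at most the length of the winning cell, so $Z_k\le h_k(w)+2T\eta$. By Lemma 3(a),
$$\mathbb P_x(B_T)\le\sum_{w\in\{2,3\}^T}\ \prod_{k=1}^TC\big(h_k(w)+2T\eta\big).$$
For large $T$ we have $2T\eta\le\exp(-\sqrt{2\alpha\beta'T})$. Lemma 7 then gives
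$$\mathbb P_x(B_T)\le C^T\exp\Big(-\sum_{k\le T}\sqrt{2\alpha\beta'k}\Big)\le C^T\exp\Big(-\tfrac23\sqrt{2\alpha\beta'}\,T^{3/2}\Big).$$
Let $\beta'\uparrow\beta$.

(b) Fix a small $\gamma>0$ and an integer $\ell_0$ with $\lambda^{\ell_0}\le\gamma$. To make unit 2 win, we require
$$(1-\gamma)g_1/2<x_2-\omega<g_1/2 .$$
This has probability at least $f_-\gamma g_1/2$. A run of at least $\ell_0$ such steps adds to $g_3$ at least $(1-\gamma)^2/2$ times the initial value of $g_1$. Wins of unit 3 are prescribed symmetrically.

If $\varepsilon\ge2/3$, so that $\rho=1/2$, we alternate such runs of unit 2 and of unit 3.

If $\varepsilon<2/3$, we use only runs of unit 2, each preceded by a single win of unit 3. The single win and the run together multiply $g_3$ by at least
$$\lambda+(1-\gamma)^3\varepsilon/4\ge(1-\gamma)^3\rho .$$

Define $\beta''$ by $e^{-\beta''}=(1-\gamma)^3\rho$. In both strategies, run number $m=0,1,\dots$ starts with an active gap at least $ce^{-\beta''m}$.

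Put $\Lambda:=\sqrt{2\alpha\beta''T}$. For $0\le m\le\Lambda/\beta''$, give run $m$ the length
$$\ell_0+\lceil(\Lambda-\beta''m)/\alpha\rceil .$$
All the steps are squeezes. Their number is $O(T)$ and at least $\Lambda^2/(2\alpha\beta'')=T$. The $k$-th step of run $m$ has conditional probability at least $ce^{-\beta''m-\alpha k}$, and the single wins together have probability at least $e^{-C\Lambda^2}$. Minus the logarithm of the total probability is thus at most
$$\frac1{\alpha\beta''}\iint_{y,y'\ge0,\ y+y'\le\Lambda}(y+y')\,dy\,dy'+O(\Lambda^2)=\tfrac23\sqrt{2\alpha\beta''}\,T^{3/2}+O(T).$$
Let $\gamma\downarrow0$. $\diamond$

Substituting $T\sim L/\alpha$ gives the last entry of the table and completes the proof of Theorem 1.

## 8 The closest approach along a trajectory

**Proof of Corollary 1.** The function $\Psi_i$ does not depend on $\nu$, so we may assume that $\nu$ is ergodic. Fix $\gamma\in(0,1)$. For large $N$, define $L_N^\pm$ by $\Psi_i(L^\pm_N)=(1\pm\gamma)\log N$. Both numbers are $O(\log N)$.

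Theorem 1 and a union bound give
$$\mathbb P_\nu(\delta_N\le e^{-L_N^+})\le N^{-\gamma+o(1)} .$$

For the other direction, consider successive visits to the set $G$ of (2), spaced by more than $(L_N^-)^2$ steps. By (2), each visit starts a trial that brings the gap below $e^{-L_N^-}$ with conditional probability at least $N^{-1+\gamma-o(1)}$. The first $\lceil N^{1-\gamma/2}\rceil$ trials all fail with probability at most $\exp(-N^{\gamma/2-o(1)})$. By the ergodic theorem, these trials are a.s. completed before time $N$ for all large $N$.

Apply the Borel–Cantelli lemma along $N=2^k$, use the monotonicity of $\delta_N$, and let $\gamma\downarrow0$. $\diamond$

## 9 Conclusion about the Kohonen S.O.M.

The two usual families of neighborhood functions both keep the weights apart, but on very different scales. Over $N$ stationary steps, two consecutive weights come within
$$\exp\big(-(1+o(1))\sqrt{2\alpha_\sigma\log N}\big)$$
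of each other under $(S)$. Under $(N_r)$, an ordinary gap falls to $N^{-1/\kappa_i+o(1)}$, and the exceptional gaps lie between these two scales. Among all the constants of Theorem 1, only the exponents $\kappa_i$ can depend on the stimuli density.

Three questions are left open. The exponents $\kappa_i$ are identified through a spectral radius, and we have no closed formula for them. Neighborhood functions with both a positive plateau and several drops are not covered. Finally, we have treated one gap at a time, and not the faces of the simplex on which several gaps close together.

## References

[1] M. Benaïm, J.C. Fort, G. Pagès, Convergence of the one-dimensional Kohonen algorithm, *Advances in Applied Probability*, **30**, 1998, pp. 850–869. Statement numbers refer to Prépublication du SAMOS n° 74, 1997.

[2] C. Bouton, G. Pagès, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, *Stochastic Processes and their Applications*, **47**, 1993, pp. 249–274.

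[3] C. Bouton, G. Pagès, Convergence in distribution of the one-dimensional Kohonen algorithms when the stimuli are not uniform, *Advances in Applied Probability*, **26**, 1994, pp. 80–103.

[4] M. Cottrell, J.C. Fort, Étude d'un processus d'auto-organisation, *Annales de l'Institut Henri Poincaré (B)*, **23**, 1987, pp. 1–20.

[5] M. Cottrell, J.C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, **21**, 1998, pp. 119–138.

[6] W. Doeblin, R. Fortet, Sur des chaînes à liaisons complètes, *Bulletin de la Société Mathématique de France*, **65**, 1937, pp. 132–148.

[7] T. Dunker, M.A. Lifshits, W. Linde, Small deviation probabilities of sums of independent random variables, in *High Dimensional Probability*, Progress in Probability **43**, Birkhäuser, 1998, pp. 59–74.

[8] J.C. Fort, G. Pagès, On the a.s. convergence of the Kohonen algorithm with a general neighborhood function, *The Annals of Applied Probability*, **5**, 1995, pp. 1177–1216.

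[9] J.C. Fort, G. Pagès, Asymptotic behavior of a Markovian stochastic algorithm with constant step, *SIAM Journal on Control and Optimization*, **37**, 1999, pp. 1456–1482.

[10] M. Hairer, J.C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, *Probability Theory and Related Fields*, **149**, 2011, pp. 223–259.

[11] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Mathematica*, **131**, 1973, pp. 207–248.

[12] T. Kohonen, Analysis of a simple self-organizing process, *Biological Cybernetics*, **44**, 1982, pp. 135–140.

[13] A.A. Sadeghi, Convergence in distribution of the multi-dimensional Kohonen algorithm, *Journal of Applied Probability*, **38**, 2001, pp. 136–151.
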